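\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\V}{\mathbin{\mathsf{V}}}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\QX}{\mathsf{QX}\,}
\newcommand{\AG}{\mathsf{AG}\,}
\newcommand{\AF}{\mathsf{AF}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\true}{\mathsf{true}}
\newcommand{\nxt}{\mathsf{next}\,}
\newcommand{\jmp}{\mathsf{jump}\,}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\nom}{\mathit{nom}}
\newcommand{\md}{\mathrm{mem}_{\mathrm{del}}}
\newcommand{\mc}{\mathrm{mem}_{\mathrm{ctl}}}
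\newcommand{\T}{\mathcal{T}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\imp}{\Rightarrow}
\newcommand{\vphi}{\varphi}

\begin{document}

\title{When Is Model Repair by Deletion Complete?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtractive model repair makes a finite Kripke structure satisfy a CTL formula $\eta$ by deleting transitions. It can fail even though the structure simulates a model of $\eta$, because a state may have to be split into copies that lose different transitions. We study the \emph{completeness problem}: given $\eta$, determine whether deletion succeeds on every finite structure on which splitting and deletion succeed.

We prove that this problem is undecidable, even for formulae with a single universal operator. Hence no effective fragment of CTL captures the specifications for which deletion is complete.

In supervisory control, some transitions may not be deleted. We prove that the completeness problem for this more general setting is \emph{decidable}, and is 2EXPTIME-complete. It asks whether memoryless supervisors are as powerful for $\eta$ as nondeterministic supervisors with finite memory.

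Finally, for every fixed $k\ge2$ and in both settings, it is undecidable whether $k$ copies of each state always suffice. Thus the memory that a CTL specification requires is not computable, unlike that of an $\omega$-regular objective.
\end{abstract}

\section{Introduction and Motivation}

Attie and Saklawi \cite{AS07} repair a Kripke structure $M$ that violates a CTL formula $\eta$ by deleting transitions, which are chosen by a SAT solver. The result is simulated by $M$. It therefore retains every universal property of $M$, including those that nobody wrote into $\eta$. Their algorithm is complete in a relative sense: it finds a suitable substructure if there is one.

A structure can be simulated by $M$ without being a substructure of $M$. One may split a state into several copies and delete different transitions from each. This also retains the universal properties, and it sometimes succeeds where deletion alone fails. So when the solver answers ``unsatisfiable,'' the user does not know whether $M$ is beyond repair or merely has too few states. We ask for which specifications that answer is always conclusive.

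\textbf{Our contribution.}
Call $\eta$ \emph{deletion-complete} if every finite structure that simulates a model of $\eta$ has a substructure satisfying $\eta$. The method of \cite{AS07} also handles supervisory control, where some transitions are uncontrollable and must be kept. Call $\eta$ \emph{control-complete} if splitting states never helps in that setting either. These are the cases $k=1$ of the question whether $k$ copies of each state always suffice for $\eta$. We determine the complexity of this question for every fixed $k$, with a CTL formula as input:
\begin{center}
\begin{tabular}{l c c}
\hline\hline
 & $k=1$ & $k\ge2$\\
\hline
model repair & $\Pi^0_1$-complete & $\Pi^0_1$-complete\\
supervisory control & 2EXPTIME-complete & $\Pi^0_1$-complete\\
\hline
\end{tabular}
\end{center}
Here $\Pi^0_1$-complete means equivalent to the complement of the halting problem.

The decidable case belongs to the more general setting, for the following reason. With uncontrollable transitions, a counterexample to completeness can be frozen piece by piece until the need for copies is visible at a single state. Tree automata can search for such a counterexample. Without uncontrollable transitions, a counterexample must withstand a deletion at every one of its states. We write a formula for which this forces, by the pigeonhole principle, the structure to contain a halting computation.

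\textbf{Related work.}
Subtractive repair is developed in \cite{AS07,ADS18}. Attie and Cocke \cite{AC25} show that unwinding can make an unrepairable structure repairable, so repairability is not invariant under bisimulation. We know of no earlier attempt to recognize the formulae for which copying states is never needed. Control with memory, for a given system and a given branching-time formula, is well understood \cite{KVW01,JK06}. Our question quantifies over all systems.

The closest results concern linear-time objectives in games. For an $\omega$-regular objective given by a deterministic parity automaton, Casares and Ohlmann decide in polynomial time whether memoryless strategies always suffice \cite{CO24}, and in NP whether $k$ memory states always suffice \cite{CO25}. Their games have colored edges and allow neutral moves, but their representation of a strategy, as a graph mapped into the arena, is the one we use. Newman and Plummer \cite{NP26} study logical fragments whose linear-time objectives admit memoryless strategies. Our results show that for branching-time objectives the memory is not computable, and that the objectives which are memoryless in the one-player setting have no effective syntax.

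Quantification over memoryless strategies is known to make satisfiability undecidable \cite{LM13}. Those proofs define grids by means of the quantifiers. The completeness problem offers no such freedom, since its input is one plain CTL formula. Our decision procedure treats one state at a time, in the spirit of Gimbert and Zielonka \cite{GZ05}, and handles a distinguished state much as Sattler and Vardi handle nominals \cite{SV01}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} defines the completeness problem and presents both the undecidability construction and the decision procedure. Section~\ref{sec:ext} treats $k\ge2$. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conc} lists open questions. The proofs are in Appendix~\ref{app:proofs}, and the facts about automata that we use are in Appendix~\ref{app:background}.

\section{Preliminaries}
\label{sec:prelim}

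CTL formulae are kept in negation normal form. They are built from literals and constants by $\land$, $\lor$, $\QX\vphi$, $\Q[\vphi\U\psi]$ (until) and $\Q[\vphi\V\psi]$ (release), where $\Q\in\{\A,\E\}$. Negation, implication, $\mathsf{AG}$, $\mathsf{AF}$ and $\mathsf{EF}$ are abbreviations. A formula is \emph{existential} if $\A$ does not occur in it. The set $\sub(\eta)$ consists of the subformulae of $\eta$, together with $\QX\chi$ for every until or release subformula $\chi$ with quantifier $\Q$.

A Kripke structure $M=(s_0,S,R,L)$ is finite, and its transition relation $R$ is total. We write $M\models\eta$ for $M,s_0\models\eta$. A \emph{sort} is a label, regarded as the propositional formula that holds in exactly the states with that label. Different sorts exclude each other.

A \emph{plant} $P=(s_0,S,R,L,U)$ has in addition a set $U\subseteq R$ of \emph{uncontrollable} transitions \cite{RW87,AS07}. The other transitions are \emph{controllable}. Plants are finite, but we do not require them to be total. A plant is \emph{plain} if $U=\emptyset$, and we regard Kripke structures as plain plants.

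\section{The Completeness Problem}
\label{sec:main}

\begin{definition}[Refinement]
A \emph{refinement} of a plant $P$ is a Kripke structure $N$ with a map $f$ from its states to those of $P$, such that
\begin{enumerate}
\item $f$ preserves the initial state, labels and transitions, and
\item if $(f(u),s)\in U$, then $u$ has a successor $v$ with $f(v)=s$.
\end{enumerate}
The states in $f^{-1}(s)$ are the \emph{copies} of $s$. The refinement is \emph{$k$-fold} if no state has more than $k$ copies. It is an \emph{$\eta$-refinement} if $N\models\eta$.
\end{definition}

We always discard the unreachable states of $N$. The \emph{image} $f(N)$ consists of the images of the states and transitions of $N$. It is total, all its states are reachable, and it contains every uncontrollable transition that leaves one of its states.

\begin{definition}[Refinable, repairable]
$P$ is \emph{$\eta$-refinable} if it has an $\eta$-refinement, and \emph{$\eta$-repairable} if it has a $1$-fold one, which we call a \emph{repair}.
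\end{definition}

A repair is thus a total substructure that satisfies $\eta$ and keeps the uncontrollable transitions of its states. This is what the algorithm of \cite{AS07} looks for. A plain plant is $\eta$-refinable iff it simulates a finite model $N$ of $\eta$. Indeed, the pairs of a simulation relation, with componentwise transitions, form a refinement bisimilar to $N$. In particular, refinements of a Kripke structure preserve its $\mathrm{ACTL}^*$ properties \cite{GL94}.

In the language of control, a repair is a memoryless supervisor and a refinement is a supervisor with finite memory. The latter may be nondeterministic, since two successors of a state may be copies of the same state.

\begin{definition}[Memory, completeness]
$\mc(\eta)$ is the least $k\ge1$ such that every $\eta$-refinable plant has a $k$-fold $\eta$-refinement. $\md(\eta)$ is defined in the same way over plain plants. The formula $\eta$ is \emph{control-complete} if $\mc(\eta)=1$, and \emph{deletion-complete} if $\md(\eta)=1$.
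\end{definition}

Restricting to total plants would not change these numbers, because a refinable plant can be replaced by the image of one of its $\eta$-refinements.

\subsection{Complexity of the Completeness Problem}

\begin{theorem}
\label{thm:del}
Deletion-completeness of CTL formulae is $\Pi^0_1$-complete. This holds even for formulae with only one occurrence of $\A$, in a subformula $\AX\neg m$ with $m$ propositional.
\end{theorem}

Formulae without $\A$ are always complete, by Proposition~\ref{prop:image} below.

\begin{corollary}
\label{cor:syntax}
No recursively enumerable set of deletion-complete CTL formulae contains an equivalent of every deletion-complete CTL formula. Moreover, no computable function of $\eta$ bounds the size of a smallest counterexample to its deletion-completeness.
\end{corollary}

\begin{theorem}
\label{thm:ctl}
Control-completeness of CTL formulae is 2EXPTIME-complete.
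\end{theorem}

\subsection{Refinability and Repair without a SAT Solver}

For a given plant, refinability is decided by a game. The next lemma is the usual tableau for CTL \cite{EH85}, with the breakpoint construction of \cite{MH84}, adapted to plants.

\begin{lemma}
\label{lem:aut}
From $\eta$ one can construct, in time $2^{O(|\eta|)}$, an alternating parity automaton $\Au_\eta$ with two priorities that accepts exactly the $\eta$-refinable plants. Furthermore, $\md(\eta)\le\mc(\eta)\le3^{|\sub(\eta)|}$.
\end{lemma}

So completeness also has an algorithmic benefit.

\begin{proposition}
\label{prop:poly}
Fix a control-complete formula $\eta$. Given a plant, one can find a repair, or report that none exists, in polynomial time. The same holds for deletion-complete $\eta$ and plain plants.
\end{proposition}

An \emph{image formula} is built by $\land$ and $\lor$ from formulae $\psi$ and $\AG\psi$ with $\psi$ existential, and formulae $\AG(p\imp\AX q)$ with $p,q$ propositional.

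\begin{proposition}
\label{prop:image}
If a refinement $(N,f)$ satisfies an image formula, then so does $f(N)$. Hence image formulae are control-complete.
\end{proposition}

\subsection{Undecidability for Model Repair}
\label{sec:undec}

We reduce from a one-dimensional tiling problem. Similar problems about shifted words are known to be undecidable \cite{ESS17}.

\begin{definition}[Shift system]
A \emph{shift system} $\T=(T,I,Z,C,J)$ consists of a finite set $T$ of tiles, subsets $I,Z\subseteq T$, and relations $C,J\subseteq T\times T$. A \emph{solution} is a word $t_0\ldots t_{n-1}$ with a number $0\le d<n$ such that
\begin{itemize}
\item $t_0\in I$, and $t_i\in Z$ iff $i=n-1$,
\item $(t_i,t_{i+1})\in C$ for all $i<n-1$, and
\item $(t_i,t_{(i+d)\bmod n})\in J$ for all $i<n$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:shift}
The halting problem reduces to the existence of a solution for a shift system.
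\end{lemma}

We use one sort for each tile, and two more sorts $\ell$ and $m$. A state whose sort is a tile is a \emph{cell}, and a state of sort $\ell$ is a \emph{link}. Let $\fm{cell}$, $\fm{first}$ and $\fm{last}$ be the disjunctions of the tiles in $T$, $I$ and $Z$. A \emph{step} goes from a cell to a cell directly, and a \emph{jump} does so through a link:
\[
\nxt\vphi=\EX(\fm{cell}\land\vphi),\qquad \jmp\vphi=\EX(\ell\land\nxt\vphi).
\]

\begin{definition}[$\eta_\T$]
\begin{align*}
\fm{bad}&=\bigvee_{(t,t')\notin C}(t\land\nxt t')\ \lor\bigvee_{(t,t')\notin J}(t\land\jmp t'),\\
\fm{ok}(\psi)&=\fm{cell}\land\neg\fm{last}\land\jmp\true\land(\nxt\jmp\psi\lor\jmp\nxt\psi),\\
\alpha(\psi)&=\fm{first}\land\jmp\psi\land\E[\fm{ok}(\psi)\U(\fm{last}\land\jmp\true)],\\
\eta_\T&=\alpha(\EX m)\land\EF\bigl(\fm{bad}\lor(\fm{cell}\land\AX\neg m)\bigr).
\end{align*}
\end{definition}

We allow $\psi$ to be any set of states. The truth of $\alpha(\psi)$ depends only on the cells, the links, the transitions among them, and the set of cells where $\psi$ holds.

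Say that a cell is \emph{marked} if it satisfies $\EX m$. Along a path of $n$ cells, $\alpha(\EX m)$ imposes $n$ demands for a marked cell. If no cell of the path can be unmarked, then each of them is the only way to meet some demand. This leaves no slack, and it forces steps and jumps to commute.

\begin{lemma}[Counting]
\label{lem:count}
Suppose that $\T$ has no solution and $M\models\alpha(\true)\land\neg\EF\fm{bad}$. Then $M$ has a cell $x$, which is reachable by steps and has a link successor, such that $M\models\alpha(\psi)$ whenever $\psi$ holds in all reachable cells other than $x$.
\end{lemma}

Given a solution, let $M_\T$ have cells $x_i$ of sort $t_i$ and links $l_i$, for $0\le i<n$, and one state $z$ of sort $m$. The initial state is $x_0$. The transitions are
\[
x_i\to x_{i+1}\ \ (i<n-1),\qquad x_i\to l_i\to x_{(i+d)\bmod n},\qquad x_i\to z,\qquad z\to z.
\]
No state satisfies $\fm{bad}$. A plant is \emph{based on $M_\T$} if its cells, its links and the transitions among them are those of $M_\T$.

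\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $P$ be based on $M_\T$, with initial state $x_0$. In a refinement of $P$ that satisfies $\alpha(\psi)$, every cell has a copy in which $\psi$ holds.
\end{lemma}

From these lemmas we derive that $\eta_\T$ is deletion-complete iff $\T$ has no solution.

\subsection{A Decision Procedure for Supervisory Control}

The procedure rests on three lemmas. The first is the only one that needs uncontrollable transitions.

\begin{lemma}[One state suffices]
\label{lem:one}
If $\eta$ is not control-complete, then some $\eta$-refinable plant has a state $w$ that has at least two copies in every $\eta$-refinement.
\end{lemma}

We mark $w$ with a new proposition $\nom$. The second lemma expresses, as an ordinary refinability question, that one copy of $w$ is enough. For an until formula $\chi=\Q[\vphi\U\psi]$, put
\[
\chi^\circ=\psi\lor\bigl(\vphi\land\QX\Q[(\vphi\land\neg\nom)\U(\psi\land\neg\nom)]\bigr).
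\]
For other formulae put $\chi^\circ=\chi$. In both cases $\chi^\circ$ implies $\chi$. Define
\[
\eta^*=\eta\land\bigwedge_{\chi\in\sub(\eta)}\bigl(\AG(\nom\imp\neg\chi)\lor\AG(\nom\imp\chi^\circ)\bigr).
\]
This formula has size $O(|\eta|^2)$. It says that all $\nom$-states agree on $\sub(\eta)$, and that they fulfill their eventualities before meeting a $\nom$-state again.

\begin{lemma}[Merging]
\label{lem:merge}
Let $w$ be the only $\nom$-state of $P$. Then $P$ has an $\eta$-refinement with at most one copy of $w$ iff $P$ is $\eta^*$-refinable.
\end{lemma}

\begin{lemma}
\label{lem:nom}
It is decidable in exponential time whether an alternating parity automaton accepts some plant with exactly one $\nom$-state.
\end{lemma}

The procedure intersects $\Au_\eta$ with the complement of $\Au_{\eta^*}$ and applies Lemma~\ref{lem:nom}. It reports that $\eta$ is control-complete iff no plant is found.

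\section{Extension to a Bounded Number of Copies}
\label{sec:ext}

In the additive repair of \cite{AS07}, states and transitions are added before the solver is run. A $k$-fold refinement is what this produces when each state is replaced by $k$ copies, each transition by all $k^2$ transitions between copies, and uncontrollable transitions must be kept to at least one copy of their target. One would like to compute from $\eta$ the least $k$ that is always enough. Lemma~\ref{lem:aut} gives an upper bound, but the exact value is out of reach.

\begin{theorem}
\label{thm:k}
For every fixed $k\ge2$, the sets of CTL formulae $\{\eta:\md(\eta)\le k\}$ and $\{\eta:\mc(\eta)\le k\}$ are both $\Pi^0_1$-complete.
\end{theorem}

The decision procedure fails for $k\ge2$ because freezing a transition no longer removes all choice. A supervisor still decides which copy of the target the transition enters. Our reduction uses that decision in place of the deletion of a mark.

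\section{Examples}
\label{sec:examples}

\subsection{A Formula for Which Deletion Is Incomplete}

Take the three-state structure of \cite[Section 5.1]{AS07}. Its initial state $s$ satisfies $p$ and $q$, state $t$ satisfies only $q$, and state $u$ satisfies only $p$. There are transitions in both directions between $s$ and $t$, and between $s$ and $u$. Let $\eta=\AF\neg p\land\AF\neg q$. Every total substructure contains the path $(st)^\omega$ or the path $(su)^\omega$, so there is no repair. With a second copy $s'$ of $s$, the cycle $s\,t\,s'u$ is an $\eta$-refinement.

\subsection{Complete Formulae}

The barrier synchronization specification of \cite[Section 5.2]{AS07} is an image formula, and so it is control-complete.

The formula $\eta=\AG(a\imp\AG\neg p)\land\AG(b\imp\AG\neg q)$ is deletion-complete. To see this, project an infinite path of an $\eta$-refinement to the structure, and pick a simple cycle of transitions that it uses infinitely often. Erase the loops from the prefix that first reaches this cycle. The resulting lasso is a substructure whose only path is a subsequence of the original one, so it satisfies $\eta$.

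This formula is not control-complete. Let the initial state have uncontrollable transitions to an $a$-state and a $b$-state. Let both lead to one state, from which controllable transitions lead to a $p$-state and a $q$-state with self-loops. The middle state needs two copies.

\section{Conclusions}
\label{sec:conc}

We have located the boundary of decidability for the number of copies that a CTL specification requires. One can decide whether memoryless supervisors always suffice. One cannot decide the same question for plain model repair, nor whether any larger fixed number of copies suffices in either setting.

Two questions remain. First, our reductions separate $k$ from $k+1$, and we do not know whether the memory can be approximated, say within a constant factor. Second, one may admit only deterministic refinements, in which distinct successors of a state have distinct images. The two hardness proofs for $k=1$ still apply, because the refinements they construct are deterministic. We have not proved the upper bound of Theorem~\ref{thm:ctl} for that variant.

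\begin{thebibliography}{99}
\small
\bibitem{AC25} P.~C. Attie and W.~L. Cocke. Model and program repair via group actions and structure unwinding. \emph{ACM Trans. Comput. Log.}, 2025.
\bibitem{ADS18} P.~C. Attie, K.~Dak Al Bab, and M.~Sakr. Model and program repair via SAT solving. \emph{ACM Trans. Embed. Comput. Syst.}, 17(2), 2018.
\bibitem{AS07} P.~Attie and J.~Saklawi. Model and program repair via SAT solving. arXiv:0710.3332, 2007.
\bibitem{CO24} A.~Casares and P.~Ohlmann. Positional $\omega$-regular languages. arXiv:2401.15384, 2024.
\bibitem{CO25} A.~Casares and P.~Ohlmann. The memory of $\omega$-regular and $\mathrm{BC}(\Sigma^0_2)$ objectives. arXiv:2502.05840, 2025.
\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
\bibitem{EH85} E.~A. Emerson and J.~Y. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. \emph{J. Comput. Syst. Sci.}, 30(1), 1985.
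\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{ESS17} J.~Endrullis, J.~Shallit, and T.~Smith. Undecidability and finite automata. In \emph{DLT}, 2017.
\bibitem{GZ05} H.~Gimbert and W.~Zielonka. Games where you can play optimally without any memory. In \emph{CONCUR}, 2005.
\bibitem{GL94} O.~Grumberg and D.~E. Long. Model checking and modular verification. \emph{ACM Trans. Program. Lang. Syst.}, 16(3), 1994.
\bibitem{JK06} S.~Jiang and R.~Kumar. Supervisory control of discrete event systems with CTL* temporal logic specifications. \emph{SIAM J. Control Optim.}, 44(6), 2006.
\bibitem{KVW01} O.~Kupferman, M.~Y. Vardi, and P.~Wolper. Module checking. \emph{Inf. Comput.}, 164(2), 2001.
\bibitem{LM13} F.~Laroussinie and N.~Markey. Satisfiability of ATL with strategy contexts. arXiv:1307.4478, 2013.
\bibitem{MH84} S.~Miyano and T.~Hayashi. Alternating finite automata on $\omega$-words. \emph{Theor. Comput. Sci.}, 32, 1984.
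\bibitem{NP26} J.~Newman and B.~Plummer. Positional properties in temporal logic. arXiv:2604.25628, 2026.
\bibitem{RW87} P.~J. Ramadge and W.~M. Wonham. Supervisory control of a class of discrete event processes. \emph{SIAM J. Control Optim.}, 25(1), 1987.
\bibitem{SV01} U.~Sattler and M.~Y. Vardi. The hybrid $\mu$-calculus. In \emph{IJCAR}, 2001.
\bibitem{VS85} M.~Y. Vardi and L.~Stockmeyer. Improved upper and lower bounds for modal logics of programs. In \emph{STOC}, 1985.
\bibitem{Wil01} T.~Wilke. Alternating tree automata, parity games, and modal $\mu$-calculus. \emph{Bull. Belg. Math. Soc.}, 8(2), 2001.
\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:aut}.}

\begin{proof}
The states of $\Au_\eta$ are the pairs $(\Gamma,\Theta)$ with $\Theta\subseteq\Gamma\subseteq\sub(\eta)$, where $\Theta$ consists of until formulae. The initial state is $(\{\eta\},\emptyset)$. The priority is $2$ if $\Theta=\emptyset$, and $1$ otherwise. An \emph{expansion} of $\Gamma$ at a label $a$ is a set $H$ with $\Gamma\subseteq H\subseteq\sub(\eta)$ such that:
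\begin{itemize}
\item the literals and constants in $H$ are true in $a$;
\item $H$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
\item if $\chi=\Q[\vphi\U\psi]\in H$, then $\psi\in H$, or both $\vphi$ and $\QX\chi$ are in $H$;
\item if $\chi=\Q[\vphi\V\psi]\in H$, then $\psi\in H$, and $\vphi$ or $\QX\chi$ is in $H$.
\end{itemize}
Given $H$, let $\Theta'$ consist of the formulae $\Q[\vphi\U\psi]$ with $\psi\notin H$ that belong to $\Theta$, or, if $\Theta=\emptyset$, that belong to $H$. Let $\Theta_\A$ consist of the members of $\Theta'$ with quantifier $\A$, and let $\Gamma_\A=\{\chi:\AX\chi\in H\}$. Put $q_\A=(\Gamma_\A,\Theta_\A)$ and $q_\chi=(\Gamma_\A\cup\{\chi\},\Theta_\A\cup(\Theta'\cap\{\chi\}))$. The transition is
\[
\delta((\Gamma,\Theta),a)=\bigvee_H\Bigl(\Diamond q_\A\land\Box_Uq_\A\land\bigwedge_{\EX\chi\in H}\Diamond q_\chi\Bigr).
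\]

\textit{Acceptance implies refinability.} Fix a positional winning strategy for Eve. Let $N$ consist of the positions $(s,q)$ reachable under it, with one transition for each possible round, and let $f(s,q)=s$. The atoms $\Diamond q_\A$ and $\Box_Uq_\A$ make this a refinement. It is $3^{|\sub(\eta)|}$-fold.

We show by induction on $\chi$ that $\chi$ holds in every position whose chosen expansion contains it. The propositional and nexttime cases are immediate, and release follows from its greatest fixpoint characterization. For $\chi=\Q[\vphi\U\psi]$, follow an arbitrary path if $\Q=\A$, and the moves to $q_\chi$ if $\Q=\E$. As long as $\psi\notin H$, we have $\vphi\in H$, and $\chi$ is passed on. If this went on forever, then after the next position with $\Theta=\emptyset$ the formula $\chi$ would stay in $\Theta$ forever, and Eve would lose.

\textit{Refinability implies acceptance.} Let $(N,f)$ be an $\eta$-refinement. Eve maintains a copy $u$ of the current state in which $\Gamma$ holds. She chooses for $H$ the members of $\sub(\eta)$ true in $u$. She follows each move to $q_\A$ by a successor of $u$, using condition 2 of the definition of refinement for $\Box_U$. For $\Diamond q_\chi$ she takes a successor satisfying $\chi$, with a shortest witness if $\chi$ is an existential until.

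While $\Theta$ is nonempty it can only shrink. An existential until stays in it only while its shortest witness gets shorter. A universal until stays in it only while a path of $N$ has not yet fulfilled it. So $\Theta$ is empty infinitely often.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:poly} and~\ref{prop:image}.}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
The game of Lemma~\ref{lem:aut} has two priorities, so refinability is decidable in polynomial time. If the plant is refinable, delete controllable transitions one at a time for as long as it stays refinable. By completeness, the final plant has a repair. This repair uses every remaining controllable transition, since otherwise one more could be deleted. Hence it is the reachable part of the final plant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:image}]
The map $f$ sends paths to paths. So, by induction, an existential formula true in $u$ is true in $f(u)$. Every state and every transition of $f(N)$ is the image of a reachable one. This gives the cases $\AG\psi$ and $\AG(p\imp\AX q)$.
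\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:shift}, \ref{lem:count} and~\ref{lem:rigid}.}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Take a deterministic Turing machine that starts in a nonhalting state $q_0$ on a blank tape and never moves left of its starting square. Let $\Sigma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $g:\Sigma^3\to\Sigma$ be the local update rule, with $g(\cdot,\#,\cdot)=\#$, so that a head moving onto $\#$ vanishes. For $d\ge2$, define a sequence by
\[
y_0\ldots y_{d-1}=\#\,(q_0,b)\,b^{d-2},\qquad y_{i+d}=g(y_{i-1},y_i,y_{i+1}),
\]
where $b$ is the blank and $y_{-1}$ is arbitrary. The machine halts iff, for some $d$, some $y_i$ contains a halting state.

A tile is a window in $\Sigma^3$ with a phase in $\{0,1,2,3\}$. Choose $I$ and $C$ to say that consecutive windows overlap, that the phases form a prefix of a word in $01^+23^*$, and that the middle symbols in phases $0$ and $1$ spell a prefix of a word in $\#(q_0,b)b^*$. Let $Z$ contain the tiles of phase $3$ whose middle symbol contains a halting state. Let $(t,t')\in J$ iff both of the following hold:
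\begin{itemize}
\item if $t$ has phase $0$, then $t'$ has phase $2$;
\item if $t'$ has phase $2$ or $3$, then its middle symbol is $g$ applied to the window of $t$.
\end{itemize}
In a solution, $d$ is the position of the tile of phase $2$. So the middle symbols are a prefix of the sequence for $d$, and the machine halts. Conversely, if the machine halts, cut a suitable sequence after its first halting symbol. This gives a solution, since the indices $i+d$ that wrap around land in phases $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $x_0,\ldots,x_{n-1}$ be a shortest witness for the until in $\alpha(\true)$. These are distinct cells, and each has a jump. Let $K_i$ consist of the cells reached from $x_i$ by a jump and, if $i>0$, the cells reached from $x_{i-1}$ by a jump followed by a step. Each $K_i$ is nonempty. If $\psi$ holds somewhere in each $K_i$, then the same path witnesses $\alpha(\psi)$.

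Suppose that no $x_j$ can serve as $x$. Then for every $j$ there is an $i$ with $K_i=\{x_j\}$. There are $n$ cells and $n$ sets, so $K_i=\{x_{\pi(i)}\}$ for a permutation $\pi$. In particular, $x_i$ jumps to $x_{\pi(i)}$. If $i<n-1$ and $\pi(i)<n-1$, then $x_{\pi(i)+1}\in K_{i+1}$, and so $\pi(i+1)=\pi(i)+1$.

Put $d=\pi(0)$. The first $n-d$ values of $\pi$ are then $d,\ldots,n-1$. The remaining values are less than $n-1$, hence consecutive, hence equal to $0,\ldots,d-1$. Thus $\pi(i)=(i+d)\bmod n$. Since no reachable state satisfies $\fm{bad}$, the sorts of $x_0,\ldots,x_{n-1}$ form a solution. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
A witness for the until is mapped onto $x_0,\ldots,x_{n-1}$. The conjunct $\jmp\psi$ gives a copy of $x_d$ satisfying $\psi$. For $0<i<n$, either disjunct of $\fm{ok}(\psi)$ at the copy of $x_{i-1}$ gives a copy of $x_{(i+d)\bmod n}$ satisfying $\psi$.
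\end{proof}

\subsection{Proofs of Theorem~\ref{thm:del} and Corollary~\ref{cor:syntax}.}

\begin{proof}[Proof of Theorem~\ref{thm:del}]
\textit{Membership.} For a given plant and any $k$, refinability is decidable by Lemma~\ref{lem:aut}, and the existence of a $k$-fold $\eta$-refinement is decidable by exhaustive search. So counterexamples can be enumerated. This also proves membership for Theorem~\ref{thm:k}.

\textit{If $\T$ has no solution, then $\eta_\T$ is deletion-complete.} Let $(N,f)$ be an $\eta_\T$-refinement of a plain plant. The image $f(N)$ satisfies the existential formula $\alpha(\EX m)$. If it satisfies $\eta_\T$, it is a repair. Otherwise none of its states satisfies $\fm{bad}$, and all its cells are marked. Take the cell $x$ given by Lemma~\ref{lem:count}, and delete the transitions from $x$ to states of sort $m$. The result is total, since $x$ has a link successor. It satisfies $\alpha(\EX m)$ by the lemma, and $x$ is reachable and unmarked. So it is a repair.

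\textit{If $\T$ has a solution, then $\eta_\T$ is not deletion-complete.} Add to $M_\T$ a second copy of $x_0$, with the same successors except $z$, and make it the initial state. This is an $\eta_\T$-refinement of $M_\T$. In a repair of $M_\T$, every cell would be marked by Lemma~\ref{lem:rigid}, and no state would satisfy $\fm{bad}$. So the second conjunct of $\eta_\T$ would fail.

The theorem now follows from Lemma~\ref{lem:shift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:syntax}]
Deletion-completeness is invariant under equivalence, and equivalence of CTL formulae is decidable \cite{EH85}. So such a set would make deletion-completeness recursively enumerable. A computable bound would make it decidable. Both contradict Theorem~\ref{thm:del}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}.}

\begin{proof}
Let $P=(s_0,S,R,L,U)$ be $\eta$-refinable and not $\eta$-repairable. Choose a maximal set $W\subseteq S$ for which some $\eta$-refinement $(N,f)$ has at most one copy of each state in $W$. Then $W\ne S$. By maximality, every state outside $W$ has a copy in $N$. Fix $w\in S\setminus W$.

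We define a plant $P'$ with two disjoint kinds of states. The \emph{frozen} states are the states $u$ of $N$ with $f(u)\ne w$. The \emph{free} states are the members of $S\setminus W$. Let $h(u)=f(u)$ for frozen $u$, and $h(s)=s$ for free $s$. Each state $x$ gets the label of $h(x)$. For a state $u$ of $N$, put
\[
a(u)=\begin{cases}w&\text{if }f(u)=w,\\u&\text{otherwise,}\end{cases}
\qquad
b(u)=\begin{cases}f(u)&\text{if }f(u)\notin W,\\u&\text{otherwise.}\end{cases}
\]
Then $h(a(u))=h(b(u))=f(u)$. By the choice of $N$, the state $b(u)$ depends only on $f(u)$.

The initial state of $P'$ is $a(u_0)$, where $u_0$ is initial in $N$. Each transition $(u,v)$ of $N$ contributes the following transitions:
\begin{itemize}
\item if $f(u)\ne w$, the uncontrollable transition $(u,a(v))$;
\item if $f(u)\notin W$, the transition $(f(u),b(v))$, which is uncontrollable iff $(f(u),f(v))\in U$.
\end{itemize}
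So the frozen part replays $N$ until it reaches $w$, and the free part offers choices until it reaches $W$.

\textit{$P'$ is $\eta$-refinable.} Let $N'$ have the states $(u,x)$ with $x\in\{a(u),b(u)\}$, and the initial state $(u_0,a(u_0))$. For each transition $(u,v)$ of $N$, give $(u,x)$ the successor $(v,a(v))$ if $x$ is frozen, and the successor $(v,b(v))$ if $x$ is free. The first projection is a bisimulation, so $N'\models\eta$. The second projection preserves transitions.

It remains to check the uncontrollable ones. If $x$ is frozen, then $x=u$, and $(u,x)$ follows all transitions of $x$. If $x$ is free, then $x=f(u)$, and an uncontrollable transition of $x$ has the form $(x,b(v'))$ with $(x,f(v'))\in U$. Then $u$ has a successor $v$ with $f(v)=f(v')$, and hence $b(v)=b(v')$.

\textit{The state $w$ needs two copies.} Suppose that $P'$ has an $\eta$-refinement with at most one copy of $w$. All transitions of a frozen state are uncontrollable, and they lead to frozen states or to $w$. Hence the relation that identifies the copies of each frozen state is a bisimulation. The quotient $(N'',f'')$ is an $\eta$-refinement of $P'$ with at most one copy of $w$ and of each frozen state.

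Now $(N'',h\circ f'')$ is a refinement of $P$. Indeed, $h$ preserves the initial state, labels and transitions. Also, if $(h(x),s)\in U$, then $x$ has an uncontrollable transition to a state in $h^{-1}(s)$. For frozen $x$ this holds because $N$ is a refinement. For free $x$ we also use that $x$ has a copy in $N$.

Each state in $W$ has at most one preimage under $h$, which is frozen. The only preimage of $w$ is $w$. So this refinement has at most one copy of each state in $W\cup\{w\}$, contrary to the maximality of $W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:merge}.}

\begin{proof}
\textit{Left to right.} If $w$ has no copy, then $\eta^*$ holds trivially. Otherwise let $z$ be the only copy, and suppose that $z$ satisfies $\chi=\Q[\vphi\U\psi]$ but not $\psi$. If $\Q=\E$, a shortest witness does not return to $z$. If $\Q=\A$, no path returns to $z$ before meeting $\psi$, since repeating that cycle would violate $\chi$. So $z$ satisfies $\chi^\circ$, and the refinement satisfies $\eta^*$.

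\textit{Right to left.} Let $N$ be an $\eta^*$-refinement. We may assume that it has a copy $z$ of $w$. Redirect to $z$ all transitions into other copies of $w$, and delete those copies. If one of them was initial, make $z$ initial. The result $N'$ is a refinement.

All copies of $w$ agree in $N$ on $\sub(\eta)$. So it suffices to show, by induction on the subformula $\chi$ of $\eta$, that $N,u\models\chi$ implies $N',u\models\chi$ for every remaining state $u$. The propositional cases are immediate. The nexttime case holds because redirection replaces a successor by one that agrees with it. For the same reason, the states satisfying a release formula in $N$ form a post-fixed point of its defining equation in $N'$.

Let $\chi=\Q[\vphi\U\psi]$. If $N,z\models\chi$, then $N,z\models\chi^\circ$. The path segments that establish $\chi^\circ$ enter no copy of $w$, so they are unchanged, and $N',z\models\chi$. For any other $u$ satisfying $\chi$, paths from $u$ are the same in both structures until they enter a copy of $w$. Consider a witnessing path (any path, if $\Q=\A$) that enters such a copy before meeting $\psi$. That copy satisfies $\chi$ in $N$. Hence $z$ satisfies $\chi$ in $N$, and so in $N'$. Thus $N',u\models\chi$.
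\end{proof}

\subsection{Proof of Lemma~\ref{lem:nom}.}

\begin{proof}
A \emph{summary} consists of a set $Q'$ of automaton states and a graph $G$ on $Q'$. The edges $(q,c,q')$ of $G$ carry priorities $c$, and the largest priority on every cycle must be even. There are exponentially many summaries. We claim that a plant with a unique $\nom$-state $w$ is accepted iff, for some summary, Eve has strategies that ensure the following.
\begin{enumerate}
\item From the initial position, every play is won without visiting $w$, or first visits $w$ in a state of $Q'$.
\item From $(w,q)$ with $q\in Q'$, every play is won without returning to $w$, or first returns in a state $q'$ with $(q,c,q')\in G$. Here $c$ is the largest priority seen before the return.
\end{enumerate}
Given such strategies, Eve switches to the appropriate one at each visit to $w$. A play with infinitely many visits traces an infinite walk in $G$, and so is won. Conversely, given a positional winning strategy, let $Q'$ contain the states in which it can visit $w$, and let $G$ contain the triples that it can realize. A cycle with odd largest priority would give a losing play.

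Fix a summary. Condition 1 is checked by an automaton $\Au_1$ that simulates the given one until it meets a $\nom$-state. Condition 2 is checked by an automaton $\Au_2$ that requires $\nom$ initially, chooses $q\in Q'$ universally, and simulates until the next $\nom$-state, remembering $q$ and the largest priority. Both have polynomial size. When either stops at a $\nom$-state, the outcome depends only on its own state.

If some plant with a unique $\nom$-state satisfies both conditions, then $\Au_1$ and $\Au_2$ are nonempty. Conversely, let them accept $P_1$ and $P_2$. Form the disjoint union, and add a state $w$ with the label and outgoing transitions of the initial state of $P_2$. Redirect to $w$ every transition into an old $\nom$-state, and delete the old $\nom$-states. When transitions merge, the result is uncontrollable if one of them was. Start at the initial state of $P_1$, or at $w$ if that state was deleted. This plant satisfies both conditions.

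So it suffices to run two nonemptiness tests for each summary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ctl}.}

\begin{proof}
\textit{Membership.} By Lemmas~\ref{lem:one} and~\ref{lem:merge}, $\eta$ fails to be control-complete iff some plant with exactly one $\nom$-state is $\eta$-refinable and not $\eta^*$-refinable. By Lemma~\ref{lem:aut}, these two conditions are checked by an automaton of size $2^{O(|\eta|^2)}$. Lemma~\ref{lem:nom} gives a doubly exponential algorithm.

\textit{Hardness.} Fix an alternating Turing machine that uses exponential space, halts on all branches, and decides a 2EXPTIME-complete language \cite{CKS81}. We encode its configurations with address counters, as in \cite{VS85}. For a given input, configurations are words of length $2^n$ over an alphabet $\Sigma$, with $n$ polynomial in the input. They begin and end with $\#$. Each has two successors, given by local rules $g_1,g_2:\Sigma^3\to\Sigma$ that fix $\#$. Halting configurations are their own successors.

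A set of configurations is \emph{closed} if it contains the initial one, no rejecting one, both successors of each universal member, and some successor of each other member. The input is accepted iff a closed set exists. We construct a formula that is control-complete iff there is none.

There are three kinds of states. A \emph{square} has an $n$-bit address $a_1\ldots a_n$, a window in $\Sigma^3$, a direction in $\{0,1,2\}$, and a flag. A \emph{switch} has sort $m$. A \emph{bit state} has a sort $b_{j,c}$, with $1\le j\le n$ and $c\in\{0,1\}$. Let $\beta$ say the following.
\begin{itemize}
\item The initial state is a square with address $0$ and direction $0$.
\item Successors of squares are squares or switches. Successors of switches and of bit states are bit states.
\item Each square has a switch successor and a square successor. A flagged square with the last address has successors of both directions $1$ and $2$.
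\item From square to square, the address increases by one modulo $2^n$. If it wraps around, the new direction is $1$ or $2$. Otherwise the direction is kept, the windows overlap, and the new square is flagged iff the old one is or the new middle symbol contains a universal state.
\item Squares with address $0$ are not flagged. No middle symbol contains a rejecting state. In direction $0$, the middle symbol is that of the initial configuration at the given address.
\end{itemize}
This is an image formula of polynomial size. For $c\in\{0,1\}$, let $\fm{all}_c=m\land\bigwedge_j(\EX b_{j,c}\land\AX\neg b_{j,1-c})$. Define
\begin{align*}
\fm{split}&=\AG(m\imp\fm{all}_0\lor\fm{all}_1)\land\EF\fm{all}_0\land\EF\fm{all}_1,\\
\fm{agree}&=\textstyle\bigwedge_j\bigvee_c\AG(m\imp\AX\neg b_{j,c}),\\
\fm{here}&=\textstyle\fm{square}\land\bigwedge_j\bigvee_c\bigl(a_j=c\land\EX(m\land\EX b_{j,c})\bigr),\\
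\fm{away}&=\textstyle\fm{square}\land\bigvee_j\bigvee_c\bigl(a_j\ne c\land\EX(m\land\EX b_{j,c})\bigr),\\
\fm{wrong}_t&=\textstyle\bigvee_{e\in\{1,2\}}\bigl(\fm{direction}=e\land\fm{middle}\ne g_e(t)\bigr),\\
\fm{err}&=\textstyle\bigvee_{t\in\Sigma^3}\EF\bigl(\fm{here}\land\fm{window}=t\land\EX\E[\fm{away}\U(\fm{here}\land\fm{wrong}_t)]\bigr),\\
\eta&=\beta\land\bigl(\fm{split}\lor(\fm{agree}\land\fm{err})\bigr).
\end{align*}
Suppose that a model of $\beta$ has a single switch, and that the sorts of its successors are exactly $b_{1,i_1},\ldots,b_{n,i_n}$. Then $\fm{here}$ holds in the squares with address $i=i_1\ldots i_n$, and $\fm{away}$ holds in the other squares. So $\fm{err}$ says that the update rule is violated at address $i$ between two consecutive configurations.

\textit{If a closed set exists, then $\eta$ is not control-complete.} Build a plain plant with a chain of $2^n$ squares for each member and each direction $1,2$, and a chain of direction $0$ for the initial configuration. Connect each chain to the direction-$e$ chain of its $e$th successor, whenever that successor is a member. All squares lead to one switch, which leads to $2n$ bit states with self-loops, one of each sort.

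Two copies of the switch, satisfying $\fm{all}_0$ and $\fm{all}_1$, give an $\eta$-refinement. A repair has one switch, so it violates $\fm{split}$. If it satisfied $\fm{agree}\land\fm{err}$, the switch would select exactly one address, and the update rule would be violated there. This is impossible.

\textit{If $\eta$ is not control-complete, then a closed set exists.} Let $(N,f)$ be an $\eta$-refinement of a plant that has no repair. Since $\beta\land\fm{agree}\land\fm{err}$ is an image formula, $N$ must satisfy $\beta\land\fm{split}$. The image $f(N)$ satisfies $\beta$.

Choose a copy of each switch of $f(N)$, and let the switch keep only the transitions that this copy uses. The result is a $1$-fold refinement that satisfies $\beta$ and the first conjunct of $\fm{split}$, and all switches remain reachable. Let $u_0,u_1$ be states of $N$ that satisfy $\fm{all}_0,\fm{all}_1$. If $f(u_0)\ne f(u_1)$, choosing both gives a repair. If $f(u_0)=f(u_1)$ and there is another switch, choose any copy of the latter, and whichever of $u_0,u_1$ differs from it. This again gives a repair.

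So $f(N)$ has a single switch. It has successors of all $2n$ sorts. All its transitions are controllable, since $u_0$ and $u_1$ have no successor sort in common. For any address $i$, delete its transitions to the sorts $b_{j,1-i_j}$. The result satisfies $\beta\land\fm{agree}$ and is not a repair, so it violates $\fm{err}$.

Thus the update rule holds in $f(N)$ at every address. By induction, each successive block of $2^n$ squares on a path from the initial state spells the successor of the previous block that its direction indicates. By $\beta$, the configurations spelled by these blocks form a closed set.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}.}

Fix $k\ge2$ and a shift system $\T$, and use the notation of Section~\ref{sec:undec}. We first show how to use up $k-1$ copies of every cell. Take new sorts $\fm{root},\tau_1,\ldots,\tau_k$, and let
\begin{align*}
\fm{tag}_j&=\textstyle\EX\tau_j\land\AX\bigwedge_{i\ne j}\neg\tau_i,\\
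\gamma&=\AG\neg\fm{root}\land\AG(\fm{cell}\imp\fm{tag}_1),\\
\fm{pad}(\theta)&=\textstyle\fm{root}\land\EX(\theta\land\gamma)\land\bigwedge_{j=2}^k\EX\E[(\fm{cell}\land\fm{tag}_j)\U(\fm{last}\land\fm{tag}_j)].
\end{align*}
The formula $\gamma$ is equivalent to an image formula. Call a refinement \emph{lean} if it is $k$-fold and has at most one copy of each cell.

\begin{lemma}[Padding]
\label{lem:pad}
\begin{enumerate}
\item If every $(\theta\land\gamma)$-refinable plant has a lean $(\theta\land\gamma)$-refinement, then $\mc(\fm{pad}(\theta))\le k$. The same holds for plain plants and $\md$.
\item Let $P$ be based on $M_\T$, with an initial state whose only successor is $x_0$. If $P$ has a $k$-fold $\fm{pad}(\theta)$-refinement, then $P$ started at $x_0$ has a lean $\theta$-refinement.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $(N,f)$ be a $\fm{pad}(\theta)$-refinement of $P$. Let $v$ be a successor of its initial state that satisfies $\theta\land\gamma$. Take a lean $(\theta\land\gamma)$-refinement $N_1$ of $P$ started at $f(v)$. We extend $N_1$ without adding transitions out of its states.

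First add one copy of each state $s$ of $f(N)$ that has none yet. For each transition $(s,s')$ of $f(N)$, connect this copy to some copy of $s'$. The initial state of $P$ has sort $\fm{root}$, so its copy is new. Make that copy initial, and connect it also to the initial state of $N_1$.

For each $j\ge2$, take a witness in $N$ for the $j$th until, starting at a successor of the initial state. Whenever two of its states have the same image, remove the earlier one and all states between them. We obtain $v_0,\ldots,v_r$ with distinct images, where $v_i$ has a successor with image $f(v_{i+1})$ for $i<r$. Add a new copy of each $f(v_i)$. Connect it to copies of the images of the successors of $v_i$, using the new copy in the case of $f(v_{i+1})$. It satisfies $\fm{tag}_j$, which depends only on the labels of successors. Connect the initial state to the new copy of $f(v_0)$.

The result is a $\fm{pad}(\theta)$-refinement. Each cell has at most $1+(k-1)$ copies, and each other state has at most $k$.

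(2) For each $j\ge2$, a witness for the $j$th until passes through a copy of every cell, and that copy satisfies $\fm{tag}_j$. The tags exclude each other, so at most one copy of each cell satisfies $\fm{tag}_1$. Take the part that is reachable from the successor satisfying $\theta\land\gamma$.
\end{proof}

When $\T$ has a solution, let $M_\T^+$ be $M_\T$ with the following additions. There is a new initial state of sort $\fm{root}$, leading to $x_0$. For each $j$ there is a state of sort $\tau_j$, with a self-loop and with a transition from every cell.

\begin{proof}[Proof of Theorem~\ref{thm:k} for $\md$]
We show that $\md(\fm{pad}(\eta_\T))\le k$ iff $\T$ has no solution.

Suppose that there is no solution. The repair constructed in the proof of Theorem~\ref{thm:del} takes an image and deletes only transitions into states of sort $m$. Both operations preserve $\gamma$. So Lemma~\ref{lem:pad}(1) applies.

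Suppose that there is a solution. Refine $M_\T^+$ by taking $k$ copies of $M_\T$ below the root, where the cells of the $j$th copy keep only the tag $\tau_j$. Enter the first copy through an additional unmarked copy of $x_0$. This satisfies $\fm{pad}(\eta_\T)$. In a lean $\eta_\T$-refinement started at $x_0$, all cells would be marked by Lemma~\ref{lem:rigid}, and no state would satisfy $\fm{bad}$. This is impossible. By Lemma~\ref{lem:pad}(2), $M_\T^+$ has no $k$-fold $\fm{pad}(\eta_\T)$-refinement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k} for $\mc$]
Call the states of sort $m$ \emph{switches}, and let $\fm{leaf}=\neg(\fm{cell}\lor\ell\lor m)$. Take new sorts $c_1,\ldots,c_k$. For $0\le j\le k$, a switch has \emph{value} $j$ if it satisfies
\[
\fm{val}_j=m\land\bigwedge_{i\le j}\EX c_i\land\bigwedge_{i>j}\AX\neg c_i.
\]
Let $\fm{on}=\AX(m\imp\fm{val}_k)$ and $\fm{off}=\AX(m\imp\fm{val}_0)$. Define $\theta=\theta_0\land(\theta_1\lor\theta_2\lor\theta_3)$, where
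\begin{align*}
\theta_0&=\textstyle\alpha(\true)\land\AG((m\lor\fm{leaf})\imp\AX\fm{leaf})\land\AG(m\imp\bigvee_{j=0}^k\fm{val}_j),\\
\theta_1&=\EF\bigl(\fm{bad}\lor(\fm{cell}\land\AX\neg m)\bigr),\\
\theta_2&=\textstyle\bigwedge_{j=0}^k\EF\fm{val}_j,\\
\theta_3&=\AG(\fm{cell}\imp\fm{on}\lor\fm{off})\land\alpha(\fm{on})\land\EF(\fm{cell}\land\fm{off}).
\end{align*}
We show that $\mc(\fm{pad}(\theta))\le k$ iff $\T$ has no solution.

\textit{Suppose that there is a solution.} In $M_\T^+$, make the transitions $x_i\to z$ uncontrollable. Replace the self-loop of $z$ by transitions to $k+1$ new leaves with self-loops: one of each sort $c_i$, and one of a further new sort. Take $k$ copies of the cells and links, tagged as before, and connect every cell to $k+1$ copies of $z$, one of each value. This gives a $\fm{pad}(\theta)$-refinement, by way of $\theta_2$.

There is no lean $\theta$-refinement started at $x_0$. The formula $\theta_1$ fails, because every cell keeps a switch successor and no state satisfies $\fm{bad}$. The formula $\theta_2$ needs $k+1$ copies of $z$. Under $\theta_3$, the only copy of each cell satisfies $\fm{on}$ by Lemma~\ref{lem:rigid}. It has a switch successor, so it does not satisfy $\fm{off}$, contrary to the last conjunct of $\theta_3$. Now apply Lemma~\ref{lem:pad}(2).

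\textit{Suppose that there is no solution.} Let $(N,f)$ be a $(\theta\land\gamma)$-refinement of a plant. By Lemma~\ref{lem:pad}(1), it suffices to find a lean one. We work in $f(N)$, where all cells and switches are reached through cells and links only.

A \emph{version} of a switch is a nonempty subset of its outgoing transitions that includes the uncontrollable ones and gives it some value. Each copy of the switch in $N$ yields a version with the same value. Call a switch \emph{flexible} if it has copies of values $0$ and $k$. A flexible switch has versions of all values, obtained by adding transitions to a version of value $0$.

We replace each switch of $f(N)$ by between $1$ and $k$ of its versions, and direct each transition into it to at least one of them. Any such choice gives a lean refinement that satisfies $\theta_0\land\gamma$. Unless stated otherwise, we use one version of each switch, and direct each transition to all the versions used. It remains to secure one of $\theta_1,\theta_2,\theta_3$. Take the first of the following cases that applies.

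Case 1: some state of $f(N)$ satisfies $\fm{bad}$, or some cell has no uncontrollable transition to a switch. In the latter event, delete all transitions from that cell to switches. The cell keeps its successor of sort $\tau_1$. Then $\theta_1$ holds. In the remaining cases every cell has an uncontrollable transition to a switch, and $N$ violates $\theta_1$.

Case 2: there is a flexible switch and at least one other switch. Take one version of the latter, and versions of the flexible switch with the other $k$ values. Then $\theta_2$ holds.

Case 3: there is a flexible switch, and it is the only switch. Take its versions of values $0$ and $k$. Let $x$ be the cell given by Lemma~\ref{lem:count} for $f(N)$. Direct the transition from $x$ to the version of value $0$, and all other transitions into the switch to the version of value $k$. Then $x$ satisfies $\fm{off}$ and all other cells satisfy $\fm{on}$. So $\theta_3$ holds.

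Case 4: no switch is flexible, and $N\models\theta_2$. Pick states of $N$ with the values $0,\ldots,k$. They are not all copies of one switch. So we may use all their versions, and $\theta_2$ holds.

Case 5: no switch is flexible, and $N\models\theta_3$. No cell has both a copy satisfying $\fm{on}$ and a copy satisfying $\fm{off}$, since the switch at the end of its uncontrollable transition would be flexible. So each cell is either an \emph{on-cell} or an \emph{off-cell}, according to what all its copies satisfy. A switch entered from an on-cell has a copy of value $k$, and a switch entered from an off-cell has a copy of value $0$. No switch is entered from both. Use the corresponding versions. Then every on-cell satisfies $\fm{on}$ and every off-cell satisfies $\fm{off}$, so $\theta_3$ carries over from $N$.
\end{proof}

\section{Technical Background}
\label{app:background}

An \emph{alternating parity automaton} over plants has a finite set of states, an initial state, a priority for each state, and a transition function $\delta$. For a state $q$ and a label $a$, the value $\delta(q,a)$ is a positive boolean combination of atoms $\Diamond q'$, $\Box q'$, $\Diamond_Uq'$ and $\Box_Uq'$. The size of the automaton includes the table of $\delta$.

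Acceptance is defined by a game that starts in the pair of initial states. In position $(s,q)$ the players evaluate $\delta(q,L(s))$. Eve resolves disjunctions and diamonds, and Adam resolves conjunctions and boxes. An atom moves the play to a position $(s',q')$, where $(s,s')\in R$ for $\Diamond$ and $\Box$, and $(s,s')\in U$ for $\Diamond_U$ and $\Box_U$. A player who cannot move loses. Eve wins an infinite play iff the largest priority seen infinitely often is even. The plant is accepted iff Eve has a winning strategy.

We use the following facts \cite{EJ91,Wil01}.
\begin{enumerate}
\item The winner of the game has a positional winning strategy.
\item Complement and intersection can be computed with linear growth in size.
\item Nonemptiness is decidable in exponential time, and a nonempty automaton accepts a finite structure.
\end{enumerate}
The third fact is usually stated for a single transition relation. To reduce to that case, subdivide each transition by a state that satisfies a new proposition $e$ iff the transition is uncontrollable. Then read $\Diamond q$ as $\Diamond\Diamond q$ and $\Diamond_Uq$ as $\Diamond(e\land\Diamond q)$, and treat the boxes dually.

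\end{document}
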